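# The Minimax Gain from Joint Testing in Partial Linear Models for Gene-Environment Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract:** A gene may interact linearly with exposures $X$ and nonlinearly with a $d$-dimensional exposure $U$. Liu, Zhong and Cui proposed testing the two effects jointly, and left open when this is more powerful than testing them individually. We answer this question at the level of minimax rates. We assume the identity link, a known conditional genotype distribution, and a known density of $U$ that is bounded above and below. Let the nonlinear effect have smoothness $s\ge0$, and let $E(X\mid U)$ have smoothness $t>0$. We find, up to constants, the smallest linear effect detectable by a joint test and by a test of the linear effect alone. The joint test is faster exactly when $s<t$ and $s+t<d/2$, and it then gains a power of $n$. If $t>d/4$, it has the root-$n$ rate uniformly over all bounded nonlinear effects, even when the density of $U$ is unknown. The individual test needs $t\ge d/2$ for this. We also show that confidence sets valid for all bounded nonlinear effects can adapt to every $s\in[0,d/2]$ if and only if $t>d/4$.

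**Keywords and phrases:** Adaptive confidence set, Gene-environment interaction, Joint test, Minimax rate, Partially linear, U-statistic.

## 1 Introduction

The effect of a genetic variant on a trait often depends on the carrier's environment. Because the form of this dependence is rarely known, association studies commonly test several genetic terms at once (Kraft et al. 2007).

Let $Y$ be a quantitative or binary trait and $G\in\{0,1,2\}$ a genotype. Let $U\in[0,1]^d$ be a vector of continuous exposures, and let $Z$ be a covariate vector with a $p$-dimensional subvector $X$. We observe $n$ independent copies from the partial linear varying-coefficient model

$$E(Y\mid Z,U,G)=Z^T\alpha_0+\beta_0(U)+\{X^T\alpha+\beta(U)\}G. \tag{1}$$

Here $\alpha$ is the linear gene-environment (G×E) effect and $\beta$ is the nonlinear one. The two individual null hypotheses are

$$H_0^{P}:\alpha=0\qquad\text{and}\qquad H_0^{NP}:\beta(\cdot)=0. \tag{2}$$

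Likelihood ratio methods for such hypotheses were developed by Fan, Zhang and Zhang (2001) and Fan and Huang (2005). Cheng and Shang (2015) tested a parametric component together with the value of a function at a fixed point. Liu, Zhong and Cui (2020) considered a general link with $d=1$, and proposed a test of

$$H_0^{PNP}:\alpha=0\ \text{ and }\ \beta(\cdot)=0. \tag{3}$$

In their simulations the joint test beat both individual tests when both effects were present. They remarked that they had no theoretical conditions for such a gain.

By analogy with chi-square tests, one might expect the gain to be at most a constant factor. We show that it can be a power of $n$, and we determine when this happens. Throughout, the conditional law of $G$ is known and the density $f$ of $U$ is bounded above and below. No smoothness is required of $\beta_0$. Let $\beta$ and $m(u)=E(X\mid U=u)$ have smoothness $s\ge0$ and $t>0$, where $s=0$ means only that $\beta$ is bounded. Our results are as follows.

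1. For known $f$, we find the exact rate at which a test of (3) can detect $\alpha$, including a factor $(\log n)^{3/4}$ when $s<t=d/4$. It beats the rate of every test of $H_0^P$ if and only if $s<t$ and $s+t<d/2$. In that region it is attained by an explicit statistic that does not use $f$ (Theorems 1 and 2).
2. For known $f$, the same rate measures the cost of making a confidence set for $\alpha$ valid over a larger class of functions $\beta$. The bounds match, apart from a factor $(\log n)^{1/4}$ at $t=d/4$. When $t>d/4$, validity over all bounded $\beta$ costs nothing in rate (Theorem 3).
3. For $p=1$, $t>d/4$ and unknown $f$, and under extra moment conditions, a joint test is asymptotically at least as powerful as the score test that knows $m$. A data-driven widening also makes the Wald interval valid for all bounded $\beta$. The widening is negligible under a product-rate condition (Theorem 4).

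The rate for the individual test is not new in substance. It is the rate of Robins et al. (2008, 2009) for the expected conditional covariance, which is root-$n$ only if $s+t\ge d/2$. Recent work on worst-case estimation treats black-box nuisance classes (Hu and Simchi-Levi 2026) and the role of design smoothness (Hou and Li 2026). These bounds do not determine the power of a test of (3), because such a test may reject whenever it notices $\beta$.

Concerning adaptation, Liu et al. (2021) constructed adaptive point estimators of related functionals at a logarithmic price. Liu, Mukherjee and Robins (2020) gave tests that can reveal undercoverage of a Wald interval, but cannot certify its coverage. In fixed-design Gaussian models, intervals for linear functionals cannot adapt in rate over symmetric convex classes (Cai and Low 2004; Armstrong and Kolesár 2018). Our intervals escape this obstruction because their coverage is averaged over the random covariates.

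Two of our ingredients have clear precedents. Estimating a residual norm to obtain an adaptive confidence set follows Robins and van der Vaart (2006). A threshold analogous to $t=d/4$ appears at dimension four for Wasserstein confidence sets (Deo and Randrianarisoa 2023).

Section 2 gives the model and the basic estimator. Section 3 compares the tests, and Section 4 treats confidence sets. A discussion follows in Section 5. The assumptions and proofs are in the Appendix.

## 2 Model and estimation

### 2.1 Smoothness classes

Fix $L\ge8$, a level $\gamma\in(0,1/4)$, and an integer $q>d/2$ that exceeds all smoothness indices under consideration. Let $\Pi_j$ be the projection in $L_2([0,1]^d)$ onto the functions that are polynomials of degree less than $q$ on each dyadic cube of side $2^{-j}$. Put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. These are mutually orthogonal projections of rank $O(2^{jd})$. Define

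$$\mathcal F(s)=\{g:\ \|g\|_\infty\le L,\ \ \|g-\Pi_jg\|\le L2^{-js}\text{ for all }j\ge0\}.$$

This class contains a Hölder ball of order $s$. The class $\mathcal F(0)$ consists of all measurable functions bounded by $L$.

Let $\mathcal P(s,t)$ be the set of laws satisfying (A.1)–(A.4) in the Appendix. These assumptions require bounded $X$ and $\alpha$, a bounded conditional second moment of $Y$, a known nondegenerate conditional law of $G$, and $1/L\le f\le L$. They also require that $\Sigma=E\operatorname{Var}(X\mid U)$ be uniformly positive definite, that $\beta\in\mathcal F(s)$, and that the coordinates of $m$ lie in $\mathcal F(t)$. Let $\mathcal P_f(s,t)$ be the subclass with a given density $f$.

Write $\pi$ and $v$ for the conditional mean and variance of $G$ given $(Z,U)$. The variable

$$R=(G-\pi)Y/v$$

satisfies $E(R\mid Z,U)=X^T\alpha+\beta(U)$ and $E(R^2\mid Z,U)\le L^3$. With $b=E(R\mid U)=\beta+m^T\alpha$, we have

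$$E(XR)=\Sigma\alpha+\langle m,bf\rangle. \tag{4}$$

### 2.2 Estimation of quadratic forms

Let $K=\sum_j\lambda_j\Delta_j$ with $\lambda_j\ge0$. Suppose that $K$ has finite Hilbert–Schmidt norm $\kappa$, and denote its kernel by $K(u,u')$. For observable variables $V$ and $W$, set

$$\widehat K(V,W)=\frac1{n(n-1)}\sum_{i\ne i'}V_i\,K(U_i,U_{i'})\,W_{i'},\qquad g_V=f\,E(V\mid U=\cdot).$$

Vector arguments are treated coordinatewise.

**Lemma 1** *Suppose that $f$, $E(V^2\mid U)$ and $E(W^2\mid U)$ are bounded. Then $E\widehat K(V,W)=\langle g_V,Kg_W\rangle$, and*

$$\operatorname{Var}\widehat K(V,W)\le C\left\{\frac{\kappa^2}{n^2}+\frac{\|Kg_V\|^2+\|Kg_W\|^2}{n}\right\},$$

$$E\left\{\widehat K(V,V)_+^{1/2}-\langle g_V,Kg_V\rangle^{1/2}\right\}^2\le \frac{C\kappa}{n}.$$

In particular, the norm $\|\Delta_jg_V\|$ can be estimated with error of order

$$\nu_j=2^{jd/4}n^{-1/2}.$$

This remains true when $2^{jd}>n$, where the function $\Delta_jg_V$ itself cannot be estimated.

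## 3 Hypothesis test

### 3.1 A multiresolution joint test

By (4), a linear effect can hide from the score $n^{-1}\sum_i X_iR_i$ only if $\langle m,bf\rangle$ cancels it. At resolution $j$, a component of $bf$ that goes unnoticed has norm at most of order $\nu_j$. It can therefore cancel at most about $2^{-jt}\nu_j=n^{-1/2}2^{j(d/4-t)}$. This suggests monitoring all resolutions at once.

Let $J=J(s)$ be the largest integer with $\nu_J\le2^{-Js}$. Then

$$\nu_J\asymp2^{-Js}\asymp r_n^{NP}:=n^{-2s/(4s+d)},$$

which is the classical nonparametric detection rate (Ingster and Suslina 2003). Define

$$\rho_n=\Big\{\sum_{j=0}^J(2^{-jt}\nu_j)^{4/3}\Big\}^{3/4}\asymp
\begin{cases}
n^{-1/2}, & t>d/4,\\
n^{-1/2}(\log n)^{3/4}, & t=d/4,\\
n^{-2(s+t)/(4s+d)}, & t<d/4.
\end{cases} \tag{5}$$

Take $K=\sum_{j\le J}\lambda_j\Delta_j$ with $\lambda_j=\nu_J^{-2}+\nu_j^{-2}(2^{-jt}\nu_j/\rho_n)^{2/3}$. The joint statistic is

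$$T_n=\Big\|n^{-1/2}\sum_{i=1}^nX_iR_i\Big\|^2+\widehat K(R,R)_+ . \tag{6}$$

Like the statistic of Liu, Zhong and Cui (2020), it adds a parametric term to one standardized nonparametric term. It requires no estimate of $m$, $\beta_0$ or $f$.

**Theorem 1** *Under (A.1)–(A.3), there is a constant $C_1$ such that the test rejecting for $T_n>C_1/\gamma$ has level $\gamma$ for $H_0^{PNP}$. For large $n$ and every law in $\mathcal P(s,t)$, its probability of accepting is at most*

$$C\left(\frac{\|\alpha\|}{\rho_n}+\frac{\|\beta\|}{r_n^{NP}}\right)^{-2}.$$

### 3.2 Power comparison

For a null hypothesis $H$ and a class $\mathcal P$, let $\mathfrak R_n(H,\mathcal P)$ be the infimum of the numbers $a>0$ with the following property. Some test has level $\gamma$ for $H$ over $\mathcal P$, and has power at least $1-\gamma$ at every law in $\mathcal P$ with $\|\alpha\|\ge a$. Put

$$r_n^{P}(s,t)=\max\{n^{-1/2},\,n^{-2(s+t)/(2s+2t+d)}\},\qquad r_n^{PNP}(s,t)=\min\{\rho_n,\,r_n^P(s,t)\}.$$

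**Theorem 2** *For all $0\le s<q$, $0<t<q$, and every density $f$ with $1/L\le f\le L$,*

$$\mathfrak R_n\{H_0^{P},\mathcal P_f(s,t)\}\asymp r_n^P(s,t),\qquad \mathfrak R_n\{H_0^{PNP},\mathcal P_f(s,t)\}\asymp r_n^{PNP}(s,t).$$

*The two rates have the same order unless*

$$s<t\quad\text{and}\quad s+t<d/2. \tag{7}$$

*Under (7), their ratio grows at least as a positive power of $n$. In that case the joint rate is also unchanged when $f$ is unknown: $\mathfrak R_n\{H_0^{PNP},\mathcal P(s,t)\}\asymp\rho_n$.*

**Corollary 1** *Assume (7), and let $\rho_n\ll a_n\ll r_n^P$. Over the laws in $\mathcal P(s,t)$ with $\|\alpha\|\ge a_n$, the minimum power of the test based on $T_n$ tends to one. Every level-$\gamma$ test of $H_0^P$, and every level-$\gamma$ test of $H_0^{NP}$, has minimum power at most $\gamma+o(1)$.*

Table 1 gives examples. For $s=0$ and $t$ just above $d/4$, the joint test detects a linear effect of size $a$ with $O(a^{-2})$ subjects. The individual test needs nearly $a^{-3}$.

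Table 1: Smallest detectable linear effect when $f$ is known.

| $d$ | $t$ | $s$ | Joint test | Test of $H_0^P$ |
|---|---|---|---|---|
| 1 | any | $\ge1/2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| 3 | 1 | 0 | $n^{-1/2}$ | $n^{-2/5}$ |
| 4 | 1 | 0 | $n^{-1/2}(\log n)^{3/4}$ | $n^{-1/3}$ |
| 7 | 2 | 0 | $n^{-1/2}$ | $n^{-4/11}$ |
| 10 | 2 | 1 | $n^{-3/7}$ | $n^{-3/8}$ |
| 10 | 1 | 2 | $n^{-3/8}$ | $n^{-3/8}$ |

## 4 Confidence sets for the parametric effect

Rejecting (3) does not show that $\alpha\ne0$. For that purpose we need a confidence set that is *honest*, meaning that its coverage holds uniformly over a large class of $\beta$. We would also like it to be small when $\beta$ happens to be smooth.

### 4.1 The optimal diameter

Suppose that $f$ is known and that coverage is required over $\mathcal P_f(s_0,t)$. Let $j_0$ be the largest integer with $2^{j_0d}\le n$. For $\|a\|\le L$, put $\widetilde X=X/f(U)$ and $\widetilde R_a=(R-X^Ta)/f(U)$. For $j>j_0$, define

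$$\widehat e_j(a)=\min\Big[\nu_j^2,\ \ 2^{-j(s_0+t)},\ \ 2^{-jt}\big\{\widehat\Delta_j(\widetilde R_a,\widetilde R_a)_+^{1/2}+\nu_j\big\}\Big].$$

The first entry is the noise incurred by correcting the bias at resolution $j$. The other two measure the bias left if we do not correct it. We correct when that is the cheaper choice:

$$\widehat\Psi(a)=\frac1n\sum_{i=1}^nX_i\widetilde R_{a,i}-\widehat\Pi_{j_0}(\widetilde X,\widetilde R_a)-\sum_{j>j_0:\ \widehat e_j(a)=\nu_j^2}\widehat\Delta_j(\widetilde X,\widetilde R_a).$$

With $\widehat e(a)=n^{-1/2}+\sum_{j>j_0}\widehat e_j(a)$ and a sufficiently large constant $C_2$, let

$$\mathcal C_n=\{a:\ \|a\|\le L,\ \ \|\widehat\Psi(a)\|\le C_2\,\widehat e(a)\}.$$

**Theorem 3** *Fix $f$ with $1/L\le f\le L$. For $0\le s_0\le s<q$ and $0<t<q$, put*

$$r_n^C(s)=\max\{r_n^P(s,t),\ r_n^{PNP}(s_0,t)\}.$$

*The following statements hold for large $n$.*

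*(i) The set $\mathcal C_n$, which does not depend on $s$, has coverage at least $1-\gamma$ over $\mathcal P_f(s_0,t)$. Under every law in $\mathcal P_f(s,t)$, its diameter is at most $Cr_n^C(s)$ with probability at least $1-\gamma$, provided that $t\ne d/4$. If $t=d/4$, the bound is multiplied by $(\log n)^{1/4}$.*

*(ii) Any confidence set with this coverage has diameter at least $cr_n^C(s)$, with probability greater than $\gamma$, under some law in $\mathcal P_f(s,t)$.*

Take $s_0=0$. If $t>d/4$, one set is honest for all bounded $\beta$ and has the minimax diameter $r_n^P(s,t)$ for every $s<q$, with no logarithmic loss. If $t\le d/4$, no such honest set has root-$n$ diameter over $\mathcal P_f(d/2,t)$, although the minimax rate there is root-$n$.

### 4.2 Removing the first-order loss

Now let $p=1$, $t>d/4$, and let $f$ be unknown. From an independent sample, obtain any estimate $\widehat\beta$ bounded by $L$. Obtain also $\widehat m\in\mathcal F(t)$ such that $\|\widehat m-m\|\le\delta_n$ with probability tending to one uniformly, for a known sequence $\delta_n\to0$. With an auxiliary sample of size $n$, truncated series least squares followed by projection onto $\mathcal F(t)$ allows $\delta_n=n^{-t/(2t+d)}\log n$ (Györfi et al. 2002, Chapter 11).

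Put $W_a=R-aX-\widehat\beta(U)$. Let $\bar\psi(a)$ and $\widehat\sigma(a)$ be the sample mean and standard deviation of the orthogonal score $\psi(a)=\{X-\widehat m(U)\}W_a$ (Robinson 1988; Chernozhukov et al. 2018). The usual Wald interval is

$$\widehat\alpha\pm z\,\widehat\sigma(\widehat\alpha)/(\widehat\Sigma\sqrt n).$$

Here $\bar\psi(\widehat\alpha)=0$, $\widehat\Sigma=n^{-1}\sum_i\{X_i-\widehat m(U_i)\}X_i$, and $z$ is the upper $\gamma/2$ normal quantile.

Fix $t'\in(d/4,t)$, and let $j_n$ be the smallest integer with $2^{-j_nt}\le\delta_n$. Define

$$K_\circ=\sum_{j\ge0}\delta_n^2\,2^{-2t'(j-j_n)_+}\Delta_j,\qquad \widehat D(a)=C_3\,\widehat K_\circ(W_a,W_a)_+^{1/2},\qquad \eta_n=\delta_n^{2-d/(2t)},$$

where $C_3^2=1+4^{t+1}L^2/(4^{t-t'}-1)$. Note that $\eta_n\to0$.

**Theorem 4** *Let $p=1$ and $t>d/4$, and take $\widehat m$ and $\widehat\beta$ as above. Consider the laws in $\mathcal P(0,t)$ that satisfy the moment condition (A.5).*

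*(i) Take $\widehat\beta=0$, and reject $H_0^{PNP}$ if $\sqrt n|\bar\psi(0)|>z\widehat\sigma(0)$ or $\sqrt n\widehat D(0)>\eta_n^{1/4}$. The size tends to $\gamma$. Uniformly over these laws, the power is at least*

$$P\{|N(\sqrt n\,\Sigma\alpha/\sigma,\,1)|>z\}-o(1),\qquad \sigma^2=\operatorname{Var}[\{X-m(U)\}R].$$

*(ii) The set $\mathcal I_n=\{a:\ |\bar\psi(a)|\le z\widehat\sigma(a)n^{-1/2}+\widehat D(a)\}$ has coverage at least $1-\gamma-o(1)$, uniformly over these laws.*

*(iii) If $\sqrt n\,\delta_n\|\widehat\beta-\beta\|\to0$ in probability, then the endpoints of the convex hull of $\mathcal I_n$ differ from those of the Wald interval by $o_p(n^{-1/2})$.*

The bound in (i) is the power of the score test that knows $m$. The second rejection rule has vanishing size, as in the power enhancement principle of Fan, Liao and Yao (2015). In (ii) and (iii), the product-rate condition of double machine learning affects only the length of the interval. It is not needed for coverage.

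## 5 Discussion

Condition (7) identifies the source of the gain. When $\beta$ is rougher than $m$, the functions $\beta$ that best conceal a linear effect are too complex to estimate, but large enough to notice. A test of $H_0^P$ must tolerate them, whereas a joint test may reject. With one continuous exposure and a Lipschitz $\beta$, condition (7) fails and the two rates agree. Gains in rate arise with several exposures or with irregular effects.

The results have three main restrictions. They concern the identity link, so a binary trait is modeled on the risk-difference scale. They take the conditional law of the genotype as known, as under gene-environment independence with known genotype frequencies. Finally, the procedures use $t$ and $L$, and the critical constants in Theorems 1 and 3 are conservative. The logistic link remains open, as does the joint rate for unknown $f$ when $s\ge t$.

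## Appendix: Proofs

**Notations:** The symbol $\|\cdot\|$ denotes the Euclidean norm or the Lebesgue $L_2$ norm, and $\langle\cdot,\cdot\rangle$ is the $L_2$ inner product. The constants $c$ and $C$ may change from line to line. They depend only on $p,d,q,L,\gamma$ and the smoothness indices. We repeatedly use the bound $\|\Delta_jg\|\le2^sL2^{-js}$ for $g\in\mathcal F(s)$.

**Assumptions:**

A.1 Model (1) holds, with $\|X\|_\infty\le L$, $\|\alpha\|\le L$ and $E(Y^2\mid Z,U,G)\le L^2$.

A.2 The conditional law of $G$ given $(Z,U)$ is fixed and known, and $v\ge1/L$.

A.3 $1/L\le f\le L$, and the smallest eigenvalue of $\Sigma$ is at least $1/L$.

A.4 $\beta\in\mathcal F(s)$, and each coordinate of $m$ belongs to $\mathcal F(t)$.

A.5 (Theorem 4 only.) $EY^4\le L^4$ and $\operatorname{Var}(Y\mid Z,U,G)\ge1/L$.

**Proof of Lemma 1:** The formula for the mean follows from independence. The symmetrized kernel $K(U,U')(VW'+V'W)/2$ has second moment at most $C\kappa^2$. Its conditional expectation given one observation is $\{V(Kg_W)(U)+W(Kg_V)(U)\}/2$. Hoeffding's variance formula gives the first bound.

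Put $\widehat Q=\widehat K(V,V)$, $Q=E\widehat Q$ and $\epsilon=\kappa/n$. Since $\|Kg_V\|^2\le\kappa Q$, we have $E(\widehat Q-Q)^2\le C\epsilon(\epsilon+Q)$. Also,

$$(\widehat Q_+^{1/2}-Q^{1/2})^2\le\min\{|\widehat Q-Q|,\ (\widehat Q-Q)^2/Q\}.$$

Use the first entry if $Q\le\epsilon$, and the second otherwise. ∎

**Proof of Theorem 1:** The definitions of $\lambda_j$ and $\rho_n$ give

$$\kappa^2\le Cn^2\sum_{j\le J}\lambda_j^2\nu_j^4\le Cn^2,\qquad \sum_{j\le J}2^{-2jt}/\lambda_j\le\rho_n^2. \tag{8}$$

Let $\Theta=n\|E(XR)\|^2+\sum_{j\le J}\lambda_j\|\Delta_j(bf)\|^2$. By Lemma 1 and the triangle inequality in $\mathbb R^{p+1}$,

$$E(T_n^{1/2}-\Theta^{1/2})^2\le C_1. \tag{9}$$

Under $H_0^{PNP}$ we have $\Theta=0$, so Markov's inequality gives the level.

Next, we bound the two effects in terms of $\Theta$. Because $\lambda_j\ge\nu_J^{-2}$, we have $\|\Pi_J(bf)\|\le\nu_J\Theta^{1/2}$. Moreover,

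$$L^{-1}\|b\|^2\le\langle b,bf\rangle\le\|b\|\{\|\Pi_J(bf)\|+L\|b-\Pi_Jb\|\}.$$

Since $b=\beta+m^T\alpha$ and $2^{-Js}\asymp\nu_J$, it follows that

$$\|b\|\le C\nu_J(1+\Theta^{1/2})+C2^{-Jt}\|\alpha\|. \tag{10}$$

The Cauchy–Schwarz inequality, (8), (10) and the bound $2^{-Jt}\nu_J\le\rho_n$ now yield

$$\|\langle m,bf\rangle\|\le C\sum_{j\le J}2^{-jt}\|\Delta_j(bf)\|+C2^{-Jt}\|b\|\le C\rho_n(1+\Theta^{1/2})+C2^{-2Jt}\|\alpha\|.$$

Insert this into (4), and use $\|E(XR)\|\le n^{-1/2}\Theta^{1/2}\le\rho_n\Theta^{1/2}$. Because $2^{-2Jt}\to0$, we obtain $\|\alpha\|\le C\rho_n(1+\Theta^{1/2})$ for large $n$. Since $\rho_n\le C\nu_J$ and $\|\beta\|\le\|b\|+C\|\alpha\|$,

$$\Lambda:=\|\alpha\|/\rho_n+\|\beta\|/r_n^{NP}\le C(1+\Theta^{1/2}).$$

If $\Lambda$ exceeds a large constant, then $\Theta\ge c\Lambda^2$, and acceptance implies $T_n^{1/2}\le\Theta^{1/2}/2$. By (9), this event has probability at most $C/\Lambda^2$. For smaller $\Lambda$, the bound holds after enlarging $C$. ∎

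Theorems 2 and 3 follow from the next two lemmas.

**Lemma 2** *For a law in $\mathcal P_f(s_0,t)$, put*

$$e_j=\min\{\nu_j^2,\ 2^{-j(s_0+t)},\ 2^{-jt}(\|\Delta_j\beta\|+\nu_j)\},\qquad e=n^{-1/2}+\sum_{j>j_0}e_j.$$

*If $C_2$ and $n$ are large, then each of the events $\{\alpha\in\mathcal C_n\}$ and $\{\|a-\alpha\|\le Ce\text{ for all }a\in\mathcal C_n\}$ has probability at least $1-\gamma$.*

**Proof:** Write $h=\alpha-a$, $b_a=\beta+m^Th$ and $\Sigma_0=\int\operatorname{Var}(X\mid U=u)\,du\succeq L^{-2}I$. Then $g_{\widetilde X}=m$, $g_{\widetilde R_a}=b_a$, and

$$E(X\widetilde R_a)=\Sigma_0h+\langle m,\Pi_{j_0}b_a\rangle+\sum_{j>j_0}\langle m,\Delta_jb_a\rangle. \tag{11}$$

The sample means and U-statistics that we use are polynomials of degree at most two in the bounded vector $a$. We apply Lemma 1 to their coefficients. The first two terms of $\widehat\Psi(a)$ then deviate from their means, uniformly in $a$, by a random variable with expectation at most $Cn^{-1/2}$. For $j>j_0$ we have $\nu_j^4>1/n$, so that

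$$\omega_j=2+\nu_j^{-2}\sup_a\Big\{\big\|\widehat\Delta_j(\widetilde X,\widetilde R_a)-\langle m,\Delta_jb_a\rangle\big\|+\big|\widehat\Delta_j(\widetilde R_a,\widetilde R_a)-\|\Delta_jb_a\|^2\big|\Big\}$$

satisfies $E\omega_j^2\le C$.

The numbers $\widehat\Delta_j(\widetilde R_a,\widetilde R_a)_+^{1/2}+\nu_j$ and $\|\Delta_jb_a\|+\nu_j$ are both at least $\nu_j$, and they differ by at most $\nu_j(\omega_j-1)$. They are therefore within a factor $\omega_j$ of each other. Since $\|\Delta_jb_a\|\le\|\Delta_j\beta\|+C2^{-jt}\|h\|$,

$$\widehat e_j(a)\le\omega_j(e_j+C2^{-2jt}\|h\|),\qquad \widehat e_j(\alpha)\ge e_j/\omega_j. \tag{12}$$

Now compare $\widehat\Psi(a)$ with (11), one resolution at a time. If resolution $j$ is corrected, it contributes an error of at most $\omega_j\nu_j^2=\omega_j\widehat e_j(a)$. If it is not corrected, then $\widehat e_j(a)$ is the smaller of its last two entries, and the error is

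$$\|\langle m,\Delta_jb_a\rangle\|\le C2^{-jt}\|\Delta_jb_a\|\le C\omega_j\widehat e_j(a)+C2^{-2jt}\|h\|.$$

By (12), the error in either case is at most $C\omega_j^2(e_j+2^{-2jt}\|h\|)$. Summing over $j$, we find a random variable $M$ with $EM\le C$ such that

$$\|\widehat\Psi(a)-\Sigma_0h\|+\widehat e(a)\le M(e+2^{-2j_0t}\|h\|)\quad\text{for all }a. \tag{13}$$

By (12) and the Cauchy–Schwarz inequality, $e^2\le\widehat e(\alpha)(n^{-1/2}+\sum_j\omega_je_j)$. Hence $E\{e/\widehat e(\alpha)\}\le C$. Combining this with (13) at $h=0$ gives $E[\{\|\widehat\Psi(\alpha)\|/\widehat e(\alpha)\}^{1/2}]\le C$. The coverage follows from Markov's inequality when $C_2$ is large.

For $a\in\mathcal C_n$, inequality (13) gives

$$L^{-2}\|h\|\le(1+C_2)M(e+2^{-2j_0t}\|h\|).$$

With probability at least $1-\gamma$ we have $M\le C/\gamma$. For large $n$, the last term is then absorbed into the left side. ∎

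**Lemma 3** *Let $H$ stand for $P$ or $PNP$, and let $\epsilon>0$. There is $c_\epsilon>0$ such that, for large $n$, two priors on $\mathcal P_f(s,t)$ have the following properties. The first is supported on $H_0^H$. Under the second, $\alpha$ is a fixed vector with $\|\alpha\|\ge c_\epsilon r_n^H(s,t)$. The two mixture distributions of the sample are within $\epsilon$ in total variation.*

The proof uses aligned random perturbations, as in Robins et al. (2009). Sparse-graph arguments like Step 2 were used for variance estimation by Shen et al. (2020).

**Proof:** *Step 1: The priors.* Take a smooth function $\varphi$, supported in $[-1,1]^d$, with $\sum_{l\in\mathbb Z^d}\varphi^2(u-l)=1$. With independent uniform signs $\varepsilon_{jl}$, put

$$\xi_j(u)=\sum_l\varepsilon_{jl}\,\varphi(2^ju-l).$$

Then $E\xi_j(u)=0$, $E\xi_j^2(u)=1$ and $|\xi_j|\le C$. Taylor's formula gives

$$\|\xi_j-\Pi_i\xi_j\|\le C\min\{1,2^{(j-i)q}\}. \tag{14}$$

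If $\|u-u'\|_\infty>2^{1-j}$, then $\xi_j(u)$ and $\xi_j(u')$ depend on disjoint sets of signs.

Given finitely many nonnegative amplitudes $A_j$ and $B_j$, indexed by $j\ge j_1$, define

$$\beta=\sum_jA_j\xi_j,\qquad \mu=\sum_jB_j\xi_j,\qquad \theta=\sum_jA_jB_j,\qquad \alpha=(-\theta,0,\dots,0)^T.$$

Draw $U$ from $f$. Let the first coordinate $x$ of $X$ be a sign with conditional mean $\mu(U)$, and let the other coordinates of $Z$ be independent uniform signs. Draw $G$ from its given conditional law. Finally, let $Y$ be Bernoulli with mean $1/2+\{\beta(U)-\theta x\}G$.

Let $P^\circ$ be the law with all amplitudes equal to zero, and put $y=2G(2Y-1)$. The density of one observation relative to $P^\circ$ is $(1+x\mu)\{1+y(\beta-\theta x)\}=1+\zeta$, where

$$\zeta=x\mu+y(\beta-\theta\mu)+xy(\mu\beta-\theta). \tag{15}$$

The prior mean of $\zeta$ is zero for every value of the observation. In Steps 3 and 4, all amplitudes carry a small factor $c$, and $\sum_j(A_j+B_j)\le Cc$, with $C$ independent of $c$. For small $c$, the laws are therefore well defined, they satisfy (A.1)–(A.3), and $|\zeta|\le1/2$.

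*Step 2: A bound on the Hellinger distance.* Assume that $n2^{-j_1d}\to0$. Join subjects $i$ and $i'$ when $\|U_i-U_{i'}\|_\infty\le2^{1-j_1}$. Given $U_1,\dots,U_n$, a mixture of the above form factorizes over the connected components $S$ of this graph. The factor for $S$ is the prior mean

$$\ell_S=E\prod_{i\in S}(1+\zeta_i)\ge2^{-|S|},$$

and it equals one when $|S|=1$.

Suppose that two such mixtures satisfy

$$|\ell_S-\ell_S'|\le C^{|S|}\max_{i\ne i'\in S}w(U_i,U_{i'})\qquad\text{for }|S|\ge2, \tag{16}$$

where $w$ vanishes on pairs that are not joined. We claim that their Hellinger distance $\mathsf H$ satisfies

$$\mathsf H^2\le Cn^2\,Ew^2(U_1,U_2) \tag{17}$$

for large $n$.

The squared Hellinger distance is subadditive over products, and $(\sqrt\ell-\sqrt{\ell'})^2\le(\ell-\ell')^2/\ell$. Thus

$$\mathsf H^2\le E\sum_SC^{|S|}\sum_{i\ne i'\in S}w^2(U_i,U_{i'}).$$

A component of size $k$ that contains the edge $\{i,i'\}$ has a spanning tree through that edge. There are at most $n^{k-2}/(k-2)!$ choices for the other vertices, and at most $k^{k-2}$ trees. Given $U_i$ and $U_{i'}$, the other $k-2$ edges of a given tree are all present with probability at most $(C2^{-j_1d})^{k-2}$. This follows by integrating out the leaves one at a time. Since $k^{k-2}/(k-2)!\le\exp(k)$,

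$$\mathsf H^2\le n^2Ew^2(U_1,U_2)\sum_{k\ge2}C^k(n2^{-j_1d})^{k-2},$$

which proves (17). The total variation distance is at most $\mathsf H$.

*Step 3: One resolution.* Use a single level $j=j_1$, with amplitudes $A,B\le1$. Then $\ell_S(A,B)$ is a polynomial whose coefficients have absolute sum at most $C^{|S|}$. Reversing all the signs shows that $\ell_S(-A,-B)=\ell_S(A,B)$. Hence every monomial containing $A$ is divisible by $A^2$ or by $AB$, and similarly for $B$. By (16) and (17),

$$\mathsf H\{(A,B),(0,B)\}\le\frac{CA(A+B)}{\nu_j^2},\qquad \mathsf H\{(A,B),(A,0)\}\le\frac{CB(A+B)}{\nu_j^2}. \tag{18}$$

The prior $(0,B)$ is supported on $H_0^{PNP}$, and hence on $H_0^P$. The prior $(A,0)$ is supported on $H_0^P$. Take $A=c2^{-js}$ and $B=c2^{-jt}$. By (14), assumption (A.4) holds for small $c$.

Suppose that $s+t<d/2$. Choose $j$ with $\nu_j^2\asymp2^{-j(s+t)}$. Then $n2^{-jd}\to0$ and $\theta\asymp c^2r_n^P$. If $s\ge t$, the first bound in (18) is $O(c^2)$, which proves the lemma for both hypotheses. If $s<t$, the second bound is $O(c^2)$, which proves it for $H_0^P$.

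Suppose that $s<t<d/4$. Choose $j=J$. Then $n2^{-Jd}\to0$, $B\le A\asymp c\nu_J$ and $\theta\asymp c^2\rho_n$. The first bound in (18) is $O(c^2)$, which proves the lemma for $H_0^{PNP}$.

*Step 4: The critical case $s<t=d/4$.* Use all levels from $j_1=\lceil(j_0+J)/2\rceil$ to $J$. Their number is $N\asymp\log n$, and $n2^{-j_1d}$ tends to zero as a power of $n$. Put

$$A_j=c\nu_jN^{-1/4},\qquad B_j=c2^{-jd/4}.$$

Then $\theta=c^2N^{3/4}n^{-1/2}\asymp c^2\rho_n$.

We have $\sum_jA_j2^{js}\le Cc$, so (14) gives $\beta\in\mathcal F(s)$ for small $c$. Since $0<t<q$,

$$\sum_jB_j\min\{1,2^{(j-i)q}\}\le Cc2^{-it},$$

so that $\mu\in\mathcal F(t)$. In addition, $\sum_jB_j/A_{j_1}\le CN^{1/4}(n2^{-j_1d})^{1/2}\to0$.

We compare this prior with the point mass at $P^\circ$, for which $\ell_S'=1$. For a component $S$ with $|S|\ge2$, let $k\le J$ be the largest level such that two of its points are within distance $2^{1-k}$. Given the signs at levels up to $k$, the variables $\zeta_i$, $i\in S$, are independent. By (15), their conditional means have the form

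$$x\mu_k+y(\beta_k-\theta\mu_k)+xy(\mu_k\beta_k-\theta_k),$$

where the subscript $k$ denotes the partial sum over levels up to $k$. These conditional means are bounded by $CA_k$, and they have prior mean zero. Expanding the product gives $|\ell_S-1|\le C^{|S|}A_k^2$.

Thus (16) holds with $w(u,u')=\max_{j_1\le k\le J}A_k^2\,1\{\|u-u'\|_\infty\le2^{1-k}\}$. By (17),

$$\mathsf H^2\le C\sum_kA_k^4/\nu_k^4=Cc^4.$$

*Step 5: The root-$n$ cases.* It remains to treat $s+t\ge d/2$ for both hypotheses, and $t>d/4$ for $H_0^{PNP}$. In these cases the rate has order $n^{-1/2}$. Compare $P^\circ$ with the law having $\mu=\beta=0$ and $\alpha=(cn^{-1/2},0,\dots,0)^T$. The two samples satisfy $\mathsf H^2\le Cc^2$.

In every case, a small enough $c$ makes the distance at most $\epsilon$. ∎

**Proof of Theorem 2 and Corollary 1:** Summing two geometric series gives

$$n^{-1/2}+\sum_{j>j_0}\min\{\nu_j^2,2^{-j(s+t)}\}\le Cr_n^P(s,t). \tag{19}$$

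Take $s_0=s$, and reject when $0\notin\mathcal C_n$. By Lemma 2 and (19), this test has level $\gamma$ for $H_0^P$, and has power at least $1-\gamma$ when $\|\alpha\|>Cr_n^P$. It is also a valid test of $H_0^{PNP}$. Together with Theorem 1, this proves both upper bounds.

By Lemma 3, a level-$\gamma$ test of $H_0^H$ has power at most $\gamma+\epsilon$ at some law with $\|\alpha\|\ge c_\epsilon r_n^H$. Taking $\epsilon=1/4$ proves both lower bounds.

We now compare the rates. If $s+t\ge d/2$, then $r_n^P=n^{-1/2}\le\rho_n$. If $s+t<d/2$ and $s\ge t$, then $t<d/4$ and $4s+d\ge2s+2t+d$, so that $\rho_n\ge cr_n^P$. Under (7), the exponent $2(s+t)/(2s+2t+d)$ is strictly smaller than both $1/2$ and $2(s+t)/(4s+d)$, which gives the polynomial gap. The claim for unknown $f$ holds because Theorem 1 covers $\mathcal P(s,t)$, and the lower bound passes to this larger class.

In Corollary 1, the claim for $T_n$ follows from Theorem 1. The claim for $H_0^P$ follows from Lemma 3, because $\epsilon$ is arbitrary. The claim for $H_0^{NP}$ holds because the alternatives include laws with $\beta=0$. ∎

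**Proof of Theorem 3:** The coverage is given by Lemma 2. If $\beta\in\mathcal F(s)$, then

$$e_j\le C\min\{\nu_j^2,2^{-j(s+t)}\}+\min\{\nu_j^2,\ 2^{-j(s_0+t)},\ 2^{-jt}\nu_j\}.$$

By (19), the first terms sum to at most $Cr_n^P(s,t)$, and the second terms sum to at most $Cr_n^P(s_0,t)$. Splitting at $J(s_0)$ shows that the second terms also sum to at most $C\sum_{j\le J(s_0)}2^{-jt}\nu_j$. Let $\rho_n$ be computed with $s_0$. The last sum has order $\rho_n$ if $t\ne d/4$, and order $\rho_n(\log n)^{1/4}$ if $t=d/4$. Lemma 2 now gives (i).

For (ii), apply Lemma 3 with $\epsilon=1/4$, once to $H_0^P$ in $\mathcal P_f(s,t)$ and once to $H_0^{PNP}$ in $\mathcal P_f(s_0,t)$. In both applications the first prior is supported on $\mathcal P_f(s,t)$; in the second, this is because it has $\beta=0$. All the priors are supported on the class over which coverage is required. Under the first mixture, the confidence set therefore contains both values of $\alpha$ with probability at least $1-2\gamma-1/4>\gamma$. ∎

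**Proof of Theorem 4:** Condition on the auxiliary sample, and work on the event $\|\widehat m-m\|\le\delta_n$. Let $\lambda_j^\circ$ be the coefficients of $K_\circ$. Splitting the sum at $j_n$ gives

$$\sum_j\|\Delta_j(m-\widehat m)\|^2/\lambda_j^\circ\le1+4^{t+1}L^2\sum_{k\ge1}4^{-(t-t')k}=C_3^2.$$

Since $4t'>d$, the Hilbert–Schmidt norm of $K_\circ$ is at most $C\delta_n^22^{j_nd/2}\le C\eta_n$. For $a=0$ or $a=\alpha$, the Cauchy–Schwarz inequality and Lemma 1 yield

$$|\langle m-\widehat m,g_{W_a}\rangle|\le C_3\langle g_{W_a},K_\circ g_{W_a}\rangle^{1/2}=\widehat D(a)+O_p\{(\eta_n/n)^{1/2}\}. \tag{20}$$

By (A.2), (A.3) and (A.5), the scores below have bounded fourth moments and variances bounded away from zero. Thus their sample variances are uniformly consistent, and the Berry–Esseen theorem applies uniformly.

(i) Let $\bar\psi_*$ be the sample mean of $\{X-m(U)\}R$. Its expectation is $\Sigma\alpha$. The difference $\bar\psi(0)-\bar\psi_*$ has mean $\langle m-\widehat m,g_R\rangle$ and variance $O(\delta_n^2/n)$. By (20),

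$$|\bar\psi(0)-\bar\psi_*|\le\widehat D(0)+o_p(n^{-1/2}).$$

Also, $\widehat\sigma(0)=\sigma+o_p(1)$. Hence acceptance implies $\sqrt n|\bar\psi_*|\le z\sigma+o_p(1)$, which gives the power bound. Under the null hypothesis, $g_R=0$, so that $\sqrt n\widehat D(0)=O_p(\eta_n^{1/2})$. The second rule then rejects with probability tending to zero, and the first rejects with probability tending to $\gamma$.

(ii) We have $g_{W_\alpha}=(\beta-\widehat\beta)f$ and $E\psi(\alpha)=\langle m-\widehat m,g_{W_\alpha}\rangle$. By (20),

$$|\bar\psi(\alpha)|-\widehat D(\alpha)\le|\bar\psi(\alpha)-E\psi(\alpha)|+o_p(n^{-1/2}).$$

The coverage follows from the normal approximation.

(iii) The operator norm of $K_\circ$ is $\delta_n^2$. Lemma 1 and the product-rate condition therefore give

$$\widehat K_\circ(W_\alpha,W_\alpha)=o_p(n^{-1}),\qquad \widehat K_\circ(W_\alpha,X)=o_p(n^{-1/2}),\qquad \widehat K_\circ(X,X)=o_p(1).$$

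Since $W_a=W_\alpha+(\alpha-a)X$, we obtain $\widehat D(a)\le o_p(1)(n^{-1/2}+|a-\alpha|)$, uniformly in $a$.

Next, $\bar\psi(a)=\widehat\Sigma(\widehat\alpha-a)$, where $\widehat\Sigma=\Sigma+o_p(1)$. We have $\widehat\alpha-\alpha=O_p(n^{-1/2})$, because $|E\psi(\alpha)|\le L\delta_n\|\widehat\beta-\beta\|$. Finally, $|\widehat\sigma(a)-\widehat\sigma(\widehat\alpha)|\le C|a-\widehat\alpha|$. Uniformly in $a$, the inequality defining $\mathcal I_n$ thus takes the form

$$\{\widehat\Sigma+o_p(1)\}\,|a-\widehat\alpha|\le\{z\widehat\sigma(\widehat\alpha)+o_p(1)\}\,n^{-1/2},$$

which proves (iii). ∎

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, **86**, 655–683.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *The Annals of Statistics*, **32**, 1805–1840.

Cheng, G. and Shang, Z. (2015). Joint asymptotics for semi-nonparametric regression models with partially linear structure. *The Annals of Statistics*, **43**, 1351–1390.

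Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, **21**, C1–C68.

Deo, N. and Randrianarisoa, T. (2023). On adaptive confidence sets for the Wasserstein distances. *Bernoulli*, **29**, 2119–2141.

Fan, J. and Huang, T. (2005). Profile likelihood inferences on semiparametric varying-coefficient partially linear models. *Bernoulli*, **11**, 1031–1057.

Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica*, **83**, 1497–1541.

Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *The Annals of Statistics*, **29**, 153–193.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

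Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Kraft, P., Yen, Y.-C., Stram, D. O., Morrison, J. and Gauderman, W. J. (2007). Exploiting gene-environment interaction to detect genetic associations. *Human Heredity*, **63**, 111–119.

Liu, L., Mukherjee, R. and Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statistical Science*, **35**, 518–539.

Liu, L., Mukherjee, R., Robins, J. M. and Tchetgen Tchetgen, E. (2021). Adaptive estimation of nonparametric functionals. *Journal of Machine Learning Research*, **22**.

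Liu, X., Zhong, P.-S. and Cui, Y. (2020). Joint test of parametric and nonparametric effects in partial linear models for gene-environment interaction. *Statistica Sinica*, doi:10.5705/ss.202017.0039.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, **2**, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, **3**, 1305–1321.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *The Annals of Statistics*, **34**, 229–253.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica*, **56**, 931–954.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, **48**, 3589–3618.
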